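\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ch}{\mathsf{T}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\expit}{expit}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Optimal testing for sufficient follow-up\\ in cure models with many sparse categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The plateau of a survival curve is a cure rate only if the follow-up is long enough. With a categorical covariate, existing tests check this through category-wise decisions and need large subsamples. We determine how many subjects are needed when there are $d$ categories with unrelated survival and censoring distributions. We assume a known common end of study, at which a proportion at least $\eta\le1/2$ of each category is still under observation, and non-increasing tail densities that vanish beyond a known horizon. The null hypothesis is that at least a fixed small fraction of the population lies in categories with insufficient follow-up. The alternative is that every category satisfies an observable criterion for sufficiency with a small margin $\gamma$. We prove that the necessary and sufficient sample size is of order
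\[
\frac d\eta\left(\frac1{\gamma\log d}+\frac1{\gamma^2\log^3d}\right),
\]
uniformly in $d$, $\eta$ and $\gamma$. For fixed $\eta$ and $\gamma$ and large $d$, fewer subjects than categories are therefore enough. We also show that, from $n$ subjects with $n\eta\le d^{3/2}$, the distribution of the plateau heights across categories can be estimated at the minimax Wasserstein rate $1\wedge\sqrt{d/(n\eta\log d)}$. Both procedures turn censored observations into exact uncensored draws and extrapolate the number of draws with signed weights. The results give orders of magnitude, and the constants are not optimized.
\end{abstract}

\section{Introduction}

In many time-to-event studies a part of the population is not at risk of the event at all. The mixture cure model \citep{Boag,BG} describes such data through a cure probability and a survival distribution for the remaining, susceptible subjects, both of which may depend on covariates. Accounts of the subject are given by \citet{MZ96} and \citet{AK}.

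The final level of the Kaplan--Meier estimator estimates the cure probability only if the study lasts long enough for the susceptible subjects to fail \citep{MZ92}. Methods for assessing this were developed by \citet{MZ94}, \citet{MRS}, \citet{SO}, \citet{XEK} and \citet{SR}, among others. \citet{YM} call the follow-up practically sufficient when it exceeds a high quantile of the susceptible survival time, and they test this under a monotone tail density.

\citet{YMV} consider the same question for a categorical covariate. Their first method requires a rejection in every category, and it loses power quickly as categories are added. Their second method selects one category and tests only that one. The theory for both keeps the number of categories fixed while every subsample grows, and the authors leave small subsamples as an open problem. Small subsamples are hard to avoid, because crossing several factors multiplies the number of categories. Pooling is no remedy, since the follow-up can be sufficient overall and insufficient for a large subgroup.

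This raises a basic question. How many subjects does it take to establish sufficient follow-up across $d$ categories, when no model links the categories? A category that is absent from the sample cannot be certified, so we ask for a guarantee covering all but a fixed fraction $\delta\le1/10$ of the population. We assume a known common end of study, a known horizon for the events and monotone tail densities. Let $\eta\le1/2$ be a lower bound for the probability of being under observation at the end of the study. Let $\gamma$ be a small margin by which all categories satisfy a fixed-window version of the criterion of \citet{YMV}. Theorem~\ref{thm:test} shows that the answer is, up to constants,
\begin{equation}\label{eq:nstar}
n_\ast=\frac d\eta\left(\frac1{\gamma\log d}+\frac1{\gamma^2\log^3d}\right).
\end{equation}
By comparison, a reliable decision about just one of $d$ equally likely categories takes at least order $d/(\eta\gamma^2)$ subjects. The population can thus be certified long before any one category can. The usual quadratic cost of the margin appears only when $\gamma<\log^{-2}d$, and it is then reduced by the factor $\log^3d$. The $d$ unknown censoring distributions cost only the factor $1/\eta$. Theorem~\ref{thm:law} treats the question that comes next, namely how the cure rate varies over the population. For $n\eta\le d^{3/2}$ it gives the minimax rate for estimating the distribution of the plateau heights.

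Logarithmic gains from polynomial approximation and moment matching are well known for uncensored data \citep{LNS,CL,JVHW,WY16,VV}, and we use these ideas. Telescoping over scales is related to the local approximations of \citet{HJW}. The growth of Chebyshev polynomials just outside their interval is exploited by \citet{WY19}, and one-sided testing in Gaussian models is studied by \citet{JN}. For uncensored binomial samples of equal size, \citet{TKV} and \citet{VKVK} estimate the distribution of the success probabilities. These are the closest precedents for Theorem~\ref{thm:law}. For an average treatment effect with $d$ categories and fixed overlap, \citet{ZBHK} prove a lower bound of order $n^{-1}+d^2/(n\log n)^2$ on the mean squared error, and \citet{TS} attain it. \citet{LW} derive polynomial bounds for such effects from small cells. These last three papers concern an average, and an outcome that is either seen or missing.

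Censoring in continuous time creates a further obstacle. Polynomial methods need nearly unbiased estimates of high powers of a survival probability, because they combine these powers with exponentially large coefficients. The Kaplan--Meier estimator is biased \citep{Stute}, and in a sparse category its bias is of constant order. We instead cut the data into blocks, each of which yields one exact uncensored draw. This is a sequential form of the redistribution to the right of \citet{Efron}. An argument based on the interval shrinkage process of \citet{Kerov} shows that the block length is a mixture of geometric variables. Signed weights, in the spirit of \citet{GT} and \citet{OSW}, then reproduce in expectation a genuine probability model in which the blocks finish much sooner. The resulting Proposition~\ref{prop:main} is the main tool for both theorems.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:proc} the hypotheses and the test. The results are stated in Section~\ref{sec:prop} and discussed in Section~\ref{sec:disc}. All proofs are in Appendix~\ref{sec:app}.

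\section{Model description}\label{sec:model}

Let $T\in(0,\infty]$ be the event time, with $T=\infty$ for a cured subject. The covariate $X$ takes at most $d$ values, with unknown probabilities $\rho_x$. Write $p(x)=\PP(T<\infty\mid X=x)>0$, and let $F_u(\cdot|x)$ be the distribution function of $T$ among the susceptible subjects of category $x$. Then
\[
F(t|x)=\PP(T\le t\mid X=x)=p(x)F_u(t|x),\qquad S(t|x)=1-F(t|x).
\]
The study ends at a known time $\tau_G$. The censoring time $C\in[0,\tau_G]$ has conditional distribution function $G(\cdot|x)$ and is independent of $T$ given $X$. We observe $n$ independent copies of $(X,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=\ind{T\le C}$.

A subject with $Y=\tau_G$ is called a survivor, and we put
\[
h(x)=\PP(Y=\tau_G\mid X=x).
\]
The plateau height $S(\tau_G|x)$ equals the cure rate $1-p(x)$ if $F_u(\tau_G|x)=1$. It exceeds the cure rate by at most $\epsilon$ if $F_u(\tau_G|x)\ge1-\epsilon$. We denote the distribution of $S(\tau_G|X)$ by $\mu$.

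\section{Testing procedure}\label{sec:proc}

Fix $\epsilon\in(0,1)$ and let $q_{1-\epsilon}(x)=\inf\{t:F_u(t|x)\ge1-\epsilon\}$. The categories with insufficient follow-up form the set
\[
\mathcal I=\{x:q_{1-\epsilon}(x)\ge\tau_G\}.
\]
The null hypothesis of \citet{YMV} is $\mathcal I\neq\emptyset$.

\begin{remark}\label{rem:strict}
That hypothesis cannot be tested when $n$ is much smaller than $d$. Among $d$ categories, one has $\rho_x\le1/d$. Making its follow-up insufficient changes the law of the sample by at most $n/d$ in total variation. Every test of level $\alpha$ therefore has power at most $\alpha+n/d$.
\end{remark}

We consider instead the null hypothesis
\[
H_0:\ \PP(X\in\mathcal I)\ge\delta .
\]
A rejection means that the follow-up is sufficient for more than a fraction $1-\delta$ of the population.

\subsection*{Main idea of the test}

Let $0<t_0<\tau_G<\tau$ be known. Suppose that $F(\cdot|x)$ is continuous and has, on $(t_0,\infty)$, a non-increasing density that vanishes beyond $\tau$. Put $\kappa=(\tau-\tau_G)/(\tau_G-t_0)$. For $x\in\mathcal I$ we have $F(\tau_G|x)\le(1-\epsilon)p(x)$, and hence
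\[
\epsilon F(\tau_G|x)\le(1-\epsilon)\{p(x)-F(\tau_G|x)\}\le(1-\epsilon)\kappa\{F(\tau_G|x)-F(t_0|x)\}.
\]
Thus the identifiable quantity
\[
D(x)=(1-\epsilon)\kappa\{F(\tau_G|x)-F(t_0|x)\}-\epsilon F(\tau_G|x)
\]
is non-negative on $\mathcal I$. This is the argument of \citet{YM}, with the density at $\tau_G$ replaced by its average over $[t_0,\tau_G]$. We require power against
\[
H_1:\ D(x)\le-\gamma\quad\text{for all }x.
\]
We assume $(1-\epsilon)\kappa>\epsilon$, since otherwise monotonicity alone gives $F_u(\tau_G|x)\ge1-\epsilon$.

Let $y_0=\epsilon/\{(1-\epsilon)\kappa\}$. Define $\psi=0$ on $[0,t_0]$, $\psi=1$ on $(t_0,\tau_G)$ and $\psi(\tau_G)=y_0$. Then
\begin{equation}\label{eq:psi}
\bar\psi(x):=\EE\{\psi(T\wedge\tau_G)\mid X=x\}=y_0+\frac{D(x)}{(1-\epsilon)\kappa}.
\end{equation}
We will estimate the population average of a function of $\bar\psi(x)$ that is at most one everywhere, at most zero on $\mathcal I$, and close to one under $H_1$. We first describe a general statistic $\hat\Gamma(\varphi)$ aimed at $\sum_x\rho_xg(x)$, where
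\begin{equation}\label{eq:g}
g(x)=\EE\,\varphi(T_1\wedge\tau_G,\dots,T_r\wedge\tau_G),
\end{equation}
$\varphi$ is bounded, and $T_1,\dots,T_r$ are independent event times from category $x$. The statistic depends on an integer $K\ge1$ and on a number $\theta\in(0,1/3200]$.

\paragraph{Preparing the sample.}
The first $n_1=\lfloor n/2\rfloor$ subjects form a pilot sample. If $n_x'$ of them belong to category $x$, divide that category into $1+\lfloor dn_x'/n_1\rfloor$ cells. Assign each remaining subject to a cell of its category uniformly at random. There are at most $2d$ cells, and each inherits the survival and censoring distributions of its category. From now on, in connection with $\hat\Gamma$, the index $x$ and the probability $\rho_x$ refer to cells.

Give the remaining subjects, in order, the arrival times of an independent Poisson process of rate $n_0=n_1/6$. Only arrivals in $[0,3]$ are used. If the process has more than $n_1$ arrivals there, the procedure stops without rejecting.

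\paragraph{Removing the censoring.}
Read observations from one cell into a block, one at a time. An observation \emph{closes} the block if $Y=\tau_G$, or if $\Delta=1$ and $Y$ exceeds all earlier values of $Y$ in the block. The output $T^\circ$ of the block is the value of $Y$ that closes it. Lemma~\ref{lem:block} shows that $T^\circ$ has exactly the law of $T\wedge\tau_G$.

\paragraph{Extrapolating the number of blocks.}
A sparse cell rarely contains $r$ closed blocks. We compensate with weights $w_1,\dots,w_K$, defined through the Chebyshev polynomial $\Ch_K$ by
\[
\Phi(y)=\frac{y\{1-\Ch_K(2y-1)\}}{2K^2(1-y)}=\sum_{j=1}^Kw_jy^j .
\]
Divide each of the intervals $(1,2]$ and $(2,3]$ into $2r$ equal periods. For $\mathbf j\in\{1,\dots,K\}^{2r}$, call the first fraction $j_i/K$ of period $i$ its open part, and put $w_{\mathbf j}=\prod_iw_{j_i}$. For each cell $x$ compute the following three quantities.
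\begin{enumerate}
\item $N_x$ is the number of arrivals from the cell in $[0,1]$.
\item In $(1,2]$, mark each survivor from the cell independently with probability $\theta$. Let $\Xi_x(\mathbf j)$ indicate that at least $r$ open parts contain a marked survivor. Put $\Xi_x=\sum_{\mathbf j}w_{\mathbf j}\Xi_x(\mathbf j)$.
\item In $(2,3]$, read into blocks the observations from the cell that arrive in open parts. A block that is not closed carries over to the next period. When a block closes, skip the rest of that period and start a new block in the next. Let $V_x(\mathbf j)=\varphi(T_1^\circ,\dots,T_r^\circ)$ if at least $r$ blocks close, and $V_x(\mathbf j)=0$ otherwise. Put $V_x=\sum_{\mathbf j}w_{\mathbf j}V_x(\mathbf j)$.
\end{enumerate}
The statistic is
\[
\hat\Gamma(\varphi)=\frac1{n_0}\sum_xN_x\Xi_xV_x .
\]
Here $V_x$ estimates $g(x)$, and $\Xi_x$ suppresses the cells that are too rare for the extrapolation to be accurate.

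\paragraph{The decision rule.}
Let $\expit(t)=1/(1+e^{-t})$. For an integer $b\ge1$ and $y,z\in[0,1]$, define
\[
L_y(i)=\EE\expit\left(\frac{i-\Bin(b,y)}{\sqrt b}\right),\qquad\sigma_y(z)=\EE L_y\{\Bin(b,z)\}.
\]
The function $\sigma_y$ is increasing and equals $1/2$ at $z=y$. Let $R(s)=\sum_{i=0}^\ell a_is^i$ be a polynomial, and write $\|R\|_1=\sum_i|a_i|$. Split binary variables $Z_1,\dots,Z_{\ell b}$ into $\ell$ batches of size $b$, with sums $Z^{(1)},\dots,Z^{(\ell)}$, and put
\begin{equation}\label{eq:Psi}
\Psi_{R,y,b}=\sum_{i=0}^\ell a_i\prod_{m=1}^iL_y(Z^{(m)}).
\end{equation}
Then $|\Psi_{R,y,b}|\le\|R\|_1$. For independent Bernoulli($z$) variables, its expectation is $R\{\sigma_y(z)\}$.

Let $c_0=\expit'(7)/2$, $c_1=c_0\min[1,1/\{(1-\epsilon)\kappa\}]$ and $A_1=2/(c_1\sqrt\delta)$. If $d$ is below a sufficiently large constant $d_0$, replace it by $d_0$ throughout the procedure. Set
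\begin{equation}\label{eq:tuning}
k=2\left\lfloor\frac{\log d}{200}\right\rfloor,\quad
\ell=k\wedge2\left\lceil\sqrt{A_1/\gamma}\right\rceil,\quad
b=\left\lceil\frac{A_1^2}{\gamma^2\ell^4}\right\rceil,\quad
K=\left\lfloor\frac k\ell\right\rfloor,
\end{equation}
together with $r=\ell b$ and $\theta=\delta/12800$. With $\zeta=2/(\sqrt\delta\,\ell^2)$ and $s_0=1/2-\zeta$, let
\[
R_\ast(s)=\left\{\frac{\Ch_{\ell/2}(2s/s_0-1)}{\Ch_{\ell/2}(1/s_0-1)}\right\}^2 .
\]
Define $\varphi_\ast(t_1,\dots,t_r)$ as the expectation of $1-\Psi_{R_\ast,y_0,b}$ when the $Z_i$ are independent Bernoulli variables with means $\psi(t_i)$. The hypothesis $H_0$ is rejected if
\begin{equation}\label{eq:test}
\hat\Gamma(\varphi_\ast)>1-2\delta/3 .
\end{equation}

\section{Theoretical properties}\label{sec:prop}

We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The model of Section~\ref{sec:model} holds with at most $d$ categories, and each $F(\cdot|x)$ is continuous.
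\item On $(t_0,\infty)$, each $F(\cdot|x)$ has a non-increasing density that vanishes beyond $\tau$.
\item $h(x)\ge\eta$ for every $x$.
\end{enumerate}
Assumption (A2) is used only to link $\mathcal I$ to $D$. Assumption (A3) quantifies the atom of the censoring distribution at $\tau_G$ that \citet{YMV} also require. No smoothness of the densities is assumed, and the probabilities $\rho_x$ are arbitrary.

\begin{theorem}\label{thm:test}
Fix $\epsilon,t_0,\tau_G,\tau$ with $(1-\epsilon)\kappa>\epsilon$. Fix also $\delta\in(0,1/10]$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. There are constants $c,A>0$, depending only on these quantities, such that the following holds for all $d\ge2$, $\eta\in(0,1/2]$ and $\gamma\in(0,\epsilon/25]$, with $n_\ast$ as in \eqref{eq:nstar}.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge An_\ast$, the test \eqref{eq:test} rejects with probability at most $\alpha$ whenever (A1), (A2) and $H_0$ hold. It rejects with probability at least $1-\beta$ whenever (A1)--(A3) and $H_1$ hold.
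\item If $n\le cn_\ast$, no test has both level $\alpha$ under $H_0$ and power at least $1-\beta$ under $H_1$, uniformly over the distributions satisfying (A1)--(A3).
\end{enumerate}
\end{theorem}

The test does not use $\eta$, and its level does not rely on (A3). A category in which few subjects reach the end of the study is simply not counted as certified.

\begin{remark}\label{rem:iut}
Suppose that the $d$ categories are equally likely. By Lemma~\ref{lem:two}, a level $\alpha$ test of $x\in\mathcal I$ for one given $x$ needs $n\ge cd/(\eta\gamma^2)$ to have power $1-\beta$ throughout $H_1$. The same bound then applies to every intersection-union test built from such tests. It exceeds $n_\ast$ by a factor of order $\min(\gamma^{-1}\log d,\log^3d)$. An intersection-union test does, of course, support the stronger conclusion $\mathcal I=\emptyset$.
\end{remark}

We next consider the distribution $\mu$ of the plateau heights, with the Wasserstein distance
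\[
W_1(\mu,\mu')=\int_0^1\big|\mu((y,1])-\mu'((y,1])\big|\,\mathrm dy .
\]
Put $\Omega=\sqrt{d/(n\eta\log d)}$.

\begin{theorem}\label{thm:law}
There are absolute constants $c,A>0$ such that, for all $d\ge2$, $\eta\in(0,1/2]$ and $n\ge1$ with $n\eta\le d^{3/2}$,
\[
c\,(1\wedge\Omega)\le\inf_{\hat\mu}\sup\EE\,W_1(\hat\mu,\mu)\le A\,(1\wedge\Omega).
\]
The supremum is over the distributions satisfying (A1) and (A3). The lower bound remains true under the restriction $F_u(\tau_G|x)=1$ for all $x$, in which case $\mu$ is the distribution of the cure rate $1-p(X)$.
\end{theorem}

Since $n_\ast/n=\Omega^2/\gamma+\Omega^2/(\gamma\log d)^2$, the smallest margin that can be detected is of order $\Omega^2+\Omega/\log d$ when $\Omega$ is small. For large $d$ this is much smaller than the estimation error $\Omega$. The reason is that the test needs a polynomial that is small on one side of a threshold, while it may be very large on the other side.

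\section{Discussion}\label{sec:disc}

Under (A1)--(A3), small subsamples do not by themselves call for a semiparametric model. Sufficient follow-up for all but a fixed fraction of the population can be established with $n_\ast$ subjects, up to a constant, and no procedure can do with fewer. The lower bounds use censoring only at the two times $0$ and $\tau_G$. The upper bounds therefore show that censoring spread over time, in an unknown way in each category, is no more costly in order than losing subjects at entry.

The results have several limitations. The constants in our proofs, including $d_0$, are very large. As tuned here, the procedure proves that $n_\ast$ is attainable and is not meant for data analysis, so we report no simulations. We have not determined the optimal dependence on $\delta$, $\epsilon$ or the window $[t_0,\tau_G]$. Power is guaranteed only under $H_1$, which is a stronger requirement than sufficient follow-up. Finally, the end of the study is taken to be known and common to all categories. Weights chosen by numerical optimization, and unknown category-specific ends of follow-up, are natural subjects for further work.

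\appendix
\section{Technical lemmas and proofs}\label{sec:app}

The positive constants $c$ and $A$ may change from line to line. They are absolute, except in the proof of Theorem~\ref{thm:test}, where they may depend on the quantities fixed in that theorem.

We use two elementary facts. The norm $\|\cdot\|_1$ on polynomials is submultiplicative. By their three-term recurrence, the Chebyshev polynomials of degree $j$ of both kinds have norm at most $(1+\sqrt2)^j$.

\subsection{Upper bounds}

\begin{lemma}\label{lem:block}
Read independent observations from a category with $h>0$ into a block. Let $N$ be the length of the block and $T^\circ$ its output.
\begin{enumerate}[label=(\alph*)]
\item $T^\circ$ has the law of $T\wedge\tau_G$.
\item On an extended probability space there is a random variable $U\in[h,1]$ such that $\PP(N=m+1\mid U,T^\circ)=U(1-U)^m$ for all $m\ge0$.
\end{enumerate}
\end{lemma}

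\begin{proof}
A survivor closes the block, so $N<\infty$ almost surely.

(a) Fix $t<\tau_G$, and let $y_m=\max(0,Y_1,\dots,Y_m)$. Consider the process equal to $S(t)/S(y_m\wedge t)$ for $m<N$ and to $\ind{T^\circ>t}$ for $m\ge N$. Once $y_m>t$, it stays equal to one. If $m<N$ and $y_m=y\le t$, it can change only on the event $\{Y_{m+1}>y\}$. The expectation of its next value on that event is
\[
\int_{(y,t]}\frac{S(t)}{S(s)}\,S(s)\,\mathrm dG(s)+S(t)\{1-G(t)\}=S(t)\{1-G(y)\}=\PP(Y>y)\frac{S(t)}{S(y)} .
\]
The process is therefore a bounded martingale. It starts at $S(t)$, so $\PP(T^\circ>t)=S(t)$.

(b) Fix $s\in(0,\tau_G]$. We label an infinite sequence of observations as kept or dropped, using two thresholds that start at $l=-\infty$ and $l'=s$. An observation is kept if $Y\ge l'$, or if $\Delta=1$ and $Y>l$. In that case $l'$ is replaced by $l'\wedge Y$. Otherwise it is dropped, and $l$ is replaced by $l\vee Y$. The inequality $l<l'$ is preserved. Hence every dropped value of $Y$ is strictly smaller than every kept value.

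Consider two consecutive observations, one dropped and one kept, with values $Y_{\rm d}<Y_{\rm k}$. Replacing $l$ by $l\vee Y_{\rm d}$ does not affect whether $Y_{\rm k}>l$. Replacing $l'$ by $l'\wedge Y_{\rm k}$ does not affect whether $Y_{\rm d}\ge l'$. Interchanging the two observations therefore interchanges their labels and leaves the subsequent thresholds unchanged. The interchange preserves the law of the data, so the sequence of labels is exchangeable.

Let $\nu_s$ be the law of the limiting proportion of kept observations. All survivors are kept, so $\nu_s$ is concentrated on $[h,1]$. By de Finetti's theorem, the first $m$ observations are all dropped with probability $\int(1-u)^m\nu_s(\mathrm du)$. This event says exactly that $Y_1,\dots,Y_m<s$ and $N>m$. In particular the moments of $\nu_s$, and so $\nu_s$ itself, are measurable in $s$. With $H_c(\mathrm ds)=\PP(Y\in\mathrm ds,\ \Delta=1\text{ or }Y=\tau_G)$, we obtain
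\[
\PP(N=m+1,\,T^\circ\in\mathrm ds)=\int(1-u)^m\nu_s(\mathrm du)\,H_c(\mathrm ds).
\]
Summing over $m$ shows that $u^{-1}\nu_s(\mathrm du)H_c(\mathrm ds)$ is a probability measure. Taking it as the law of $(U,T^\circ)$ proves (b).
\end{proof}

In the next result we suppose that the supply of observations after the pilot sample is unlimited. The number of arrivals in $[0,3]$ is Poisson with mean $n_1/2$. By Chebyshev's inequality, the actual procedure differs from this idealized one with probability at most $2/n_1$. We write $\EE'$ for the expectation given the pilot sample.

\begin{prop}\label{prop:main}
Assume (A1), and let $|\varphi|\le B\le50^r$. Put $u_x=Kn_0\rho_xh(x)/(2r)$. With $g$ as in \eqref{eq:g},
\[
\EE'\hat\Gamma(\varphi)=\sum_x\rho_x\{\chi_xg(x)+e_x\},
\]
where $\chi_x\in[0,1]$ does not depend on $\varphi$, and
\begin{equation}\label{eq:bias}
1-\chi_x\le\frac2{\theta u_x},\qquad|e_x|\le2^{-r}\min\left(3200\,\theta,\frac{400}{u_x}\right).
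\end{equation}
Moreover,
\begin{equation}\label{eq:var}
\EE\{\hat\Gamma(\varphi)-\EE'\hat\Gamma(\varphi)\}^2\le B^26^{8r(K-1)}\left(\frac1d+\frac7{n_1}\right).
\end{equation}
If (A3) also holds, then
\begin{equation}\label{eq:sum}
\sum_x\frac{\rho_x}{u_x}\le\frac{4dr}{Kn_0\eta}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Part 1: the weights.} For $y=\cos^2\omega$ we have $\Phi(y)=y\{\sin(K\omega)/(K\sin\omega)\}^2$. Hence $0\le\Phi\le1$ on $[0,1]$ and $\sum_jw_j=\Phi(1)=1$. The ratio $\sin(K\omega)/\sin\omega$ is the Chebyshev polynomial of the second kind of degree $K-1$ in $\sqrt y$. It follows that $\sum_j|w_j|\le(1+\sqrt2)^{2(K-1)}\le6^{K-1}$.

We also have $\Phi(y)\le y/\{K^2(1-y)\}$, and Markov's inequality for polynomials gives $|\Phi'|\le2K^2$ on $[0,1]$. For $v>0$ these bounds yield
\begin{equation}\label{eq:Phi}
\Phi(e^{-v/K})\le\frac1{Kv},\qquad1-\Phi(e^{-v/K})\le2Kv .
\end{equation}

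Given the pilot sample, cell $x$ has Poisson arrivals at rate $\lambda=n_0\rho_x$. All the variables $N_x,\Xi_x,V_x$, over all cells, are then independent. The formula for $\EE'\hat\Gamma$ thus holds with $\chi_x=\EE'\Xi_x$ and $e_x=\chi_x\{\EE'V_x-g(x)\}$. If $h(x)=0$, then $\Xi_x=0$ and $u_x=0$, and \eqref{eq:bias} is trivial. Assume $h(x)>0$ and omit the index $x$.

\emph{Part 2: the expectation of $V$.} Fix $\mathbf j$. Whether an arrival is read depends only on the arrival times and on the observations read earlier. We may therefore take the observations that are read from an i.i.d.\ sequence independent of the arrival times. This sequence splits into independent blocks, with pairs $(U_m,T_m^\circ)$, $m\ge1$, as in Lemma~\ref{lem:block}. The law of these pairs does not depend on $\mathbf j$.

Condition on all the pairs. Each observation read into block $m$ closes it with probability $U_m$, independently of the past. If block $m$ is in progress at the start of period $i$, it therefore stays open through that period with probability $y_m^{j_i}$, where $y_m=\exp\{-\lambda U_m/(2rK)\}$.

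Let $o\in\{0,1\}^{2r}$ record the periods in which a block closes, and put $m(i)=1+o_1+\dots+o_{i-1}$. The conditional probability of $o$ is
\[
\prod_{i:o_i=0}y_{m(i)}^{j_i}\prod_{i:o_i=1}\big(1-y_{m(i)}^{j_i}\big).
\]
Multiply by $w_{\mathbf j}$ and sum over $\mathbf j$. Because $\sum_jw_j=1$, the result is
\[
\prod_{i:o_i=0}\Phi(y_{m(i)})\prod_{i:o_i=1}\{1-\Phi(y_{m(i)})\}.
\]
Since $0\le\Phi\le1$, this is again a probability distribution for $o$. By \eqref{eq:Phi} and $U_m\ge h$, it gives $o_i=0$ probability at most $1/u$, conditionally on $o_1,\dots,o_{i-1}$. A union bound over sets of $r$ periods shows that it assigns probability at most $\binom{2r}ru^{-r}\le(4/u)^r$ to the event $\sum_io_i<r$.

Outside that event, $V(\mathbf j)=\varphi(T_1^\circ,\dots,T_r^\circ)$, whatever the value of $o$. By Lemma~\ref{lem:block}(a), this variable has expectation $g$. Therefore
\begin{equation}\label{eq:V}
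|\EE'V-g|\le B(4/u)^r .
\end{equation}

\emph{Part 3: the expectation of $\Xi$.} Marked survivors arrive at rate $\theta\lambda h$. The same summation over $\mathbf j$ gives
\[
\chi=\PP\{\Bin(2r,1-f)\ge r\},\qquad f=\Phi\big(e^{-\theta\lambda h/(2rK)}\big).
\]
By \eqref{eq:Phi}, $f\le1/(\theta u)$ and $1-f\le2\theta u$. Markov's inequality gives $1-\chi\le2/(\theta u)$, and a union bound gives $\chi\le(8\theta u)^r$. Combining this with \eqref{eq:V},
\[
|e|\le50^r\min(32\theta,4/u)^r=2^{-r}\min(3200\,\theta,400/u)^r .
\]
Since $3200\,\theta\le1$, this proves \eqref{eq:bias}.

\emph{Part 4: the variance.} We have $|\Xi_xV_x|\le B\,6^{4r(K-1)}$ and $\EE'N_x^2=n_0^2\rho_x^2+n_0\rho_x$. The conditional variance of $\hat\Gamma$ is thus at most
\[
B^26^{8r(K-1)}\Big(\sum_x\rho_x^2+\frac6{n_1}\Big).
\]
An original category with probability $\rho$ and pilot count $n'$ has at least $\max(1,dn'/n_1)\ge(1+n')/(1+n_1/d)$ cells. Since $\EE(1+n')^{-1}\le1/(n_1\rho)$, its expected contribution to $\sum_x\rho_x^2$ is at most $\rho(1/n_1+1/d)$. Summing over the categories gives \eqref{eq:var}. Finally, \eqref{eq:sum} holds because there are at most $2d$ cells.
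\end{proof}

With $k$ as in \eqref{eq:tuning}, we will always have $B\le50^k$ and $r(K-1)\le k$. In that case
\begin{equation}\label{eq:budget}
B^26^{8r(K-1)}\le(50\cdot6^4)^{2k}\le d^{1/4}.
\end{equation}

\begin{lemma}\label{lem:sigma}
Let $b\ge1$ and $y,z\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item The function $\sigma_y$ is increasing, $\sigma_y(y)=1/2$, and
\[
|\sigma_y(z)-\tfrac12|\ge c_0\min(1,\sqrt b\,|z-y|),\qquad\min\{\sigma_y(z),1-\sigma_y(z)\}\le2e^{-\sqrt b\,|z-y|}.
\]
\item For every $\ell\ge1$ there is a polynomial $R_\ell$ of degree at most $\ell$, with $\|R_\ell\|_1\le25^\ell$, such that for all $b$ and $z$
\[
\int_0^1\big|R_\ell\{\sigma_y(z)\}-\ind{z>y}\big|\,\mathrm dy\le\frac A{\ell\sqrt b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\sigma_y(z)=\EE\expit[\{\Bin(b,z)-\Bin(b,y)\}/\sqrt b]$ with independent binomial variables. Symmetry gives $\sigma_y(y)=1/2$. With $W=\Bin(b-1,z)-\Bin(b,y)$,
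\[
\sigma_y'(z)=b\,\EE\big[\expit\{(W+1)/\sqrt b\}-\expit(W/\sqrt b)\big]>0 .
\]
If $|z-y|\le b^{-1/2}$, then $\EE|W|\le3\sqrt b$, so $|W|\le6\sqrt b$ with probability at least $1/2$. Hence $\sigma_y'(z)\ge c_0\sqrt b$ for such $z$, which proves the first inequality.

For $z\le y$, the bound $\expit(t)\le e^t$ and Hoeffding's lemma give $\sigma_y(z)\le\exp\{-\sqrt b\,(y-z)+1/4\}$. The case $z\ge y$ is symmetric.

(b) Let $j$ be the largest odd integer with $4j-3\le\ell$, so that $j\ge\ell/8$. The function $J(s)=\{\Ch_j(2s-1)/(2s-1)\}^4$ is a polynomial, symmetric about $1/2$. Put $R_\ell(s)=\int_0^sJ\big/\int_0^1J$. Then $0\le R_\ell\le1$ on $[0,1]$ and $R_\ell(1-s)=1-R_\ell(s)$. The coefficients of $R_\ell$ in the basis $\Ch_i(2s-1)$ are at most $2$ in absolute value. Thus $\|R_\ell\|_1\le2\sum_{i\le\ell}8^i\le25^\ell$.

For $2s-1=\sin\omega$ we have $|\Ch_j(2s-1)|=|\sin j\omega|$. Hence $J\ge cj^4$ for $|\omega|\le1/j$, and $\int_0^1J\ge cj^3$. Also $J(s)\le(1-2s)^{-4}$. Treating $s\le1/4$ and $s>1/4$ separately, we get
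\[
R_\ell(s)\le As\{1+j(\tfrac12-s)\}^{-3},\qquad0\le s\le\tfrac12 .
\]
By (a), the integrand in (b) is at most $Ae^{-v}\{1+c_0j(1\wedge v)\}^{-3}$, where $v=\sqrt b\,|z-y|$. Integration gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(i)]
Replacing $d$ by $d\vee d_0$ changes $n_\ast$ by a bounded factor, so we assume $d\ge d_0$. We take $d_0$ so large that $k^2\ge A_1$ and $k\ge(\log d)/200$. Then $A_1\le\ell^2\le16A_1/\gamma$, and
\begin{equation}\label{eq:zeta}
\zeta=c_1A_1/\ell^2\le c_1\min(1,\gamma\sqrt b)\le1/4 .
\end{equation}
If $\ell<k$ then $b=1$, and if $\ell=k$ then $K=1$. In both cases $r(K-1)\le k$ and
\begin{equation}\label{eq:rK}
\frac rK\le\frac{32A_1}{\gamma k}+\frac{A_1^2}{\gamma^2k^3}.
\end{equation}

The polynomial $R_\ast$ is non-negative. It is at least one on $[1/2,1]$, because Chebyshev polynomials increase on $[1,\infty)$. We have $1/s_0-1\ge1+4\zeta$, and $\Ch_j(1+v)\ge1+j^2v$ for $v\ge0$. Hence
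\[
R_\ast(s)\le(1+\zeta\ell^2)^{-2}\le\delta/4,\qquad0\le s\le s_0 .
\]
Since $s_0\ge1/4$, we also have $\|R_\ast\|_1\le\{9(1+\sqrt2)\}^\ell\le25^\ell$. Proposition~\ref{prop:main} therefore applies to $\varphi_\ast$, with
\[
B=50^\ell,\qquad|e_x|\le\delta/8,\qquad g(x)=1-R_\ast[\sigma_{y_0}\{\bar\psi(x)\}].
\]

Always $g(x)\le1$. For $x\in\mathcal I$, \eqref{eq:psi} gives $\bar\psi(x)\ge y_0$, and so $g(x)\le0$. Under $H_0$ it follows that
\[
\EE'\hat\Gamma(\varphi_\ast)\le1-\delta+\delta/8 .
\]

Under $H_1$, Lemma~\ref{lem:sigma}(a), \eqref{eq:psi} and \eqref{eq:zeta} give $\sigma_{y_0}\{\bar\psi(x)\}\le s_0$. Thus $g(x)\ge1-\delta/4$ for all $x$. If (A3) holds and $n\ge An_\ast$ with $A$ large, then \eqref{eq:bias}, \eqref{eq:sum} and \eqref{eq:rK} give $\sum_x\rho_x(1-\chi_x)\le\delta/8$. Hence
\[
\EE'\hat\Gamma(\varphi_\ast)\ge1-\delta/2 .
\]

In both cases, a wrong decision requires a deviation of at least $\delta/6$ from the conditional mean. By \eqref{eq:var} and \eqref{eq:budget}, each error probability is at most
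\[
\frac{36\,d^{1/4}}{\delta^2}\left(\frac1d+\frac7{n_1}\right)+\frac2{n_1}.
\]
As $n\ge n_\ast\ge d/\log d$, this is below $\alpha\wedge\beta$ when $d_0$ is large enough.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}]
We have $W_1\le1$ and $\Omega\ge d^{-1/4}(\log d)^{-1/2}$. We may therefore assume that $d$ exceeds a large absolute constant and that $\Omega\le1/2$. In particular $n\ge d/\log d$.

Let $k$ be as in \eqref{eq:tuning}, $\theta=1/3200$ and $I=\lceil\log_2(1/\Omega)\rceil$, so that $I\le A\log d$. For $1\le i\le I$ put
\[
\ell_i=k\wedge2^i,\qquad b_i=\lceil4^i/\ell_i^2\rceil,\qquad K_i=\lfloor k/\ell_i\rfloor,\qquad r_i=\ell_ib_i .
\]
The sequences $\ell_i$ and $r_i$ are non-decreasing, and
\[
r_i\ge\ell_i\sqrt{b_i}\ge2^i,\qquad r_i(K_i-1)\le k,\qquad r_i/K_i\le2\cdot4^i/k .
\]
Let $\varphi_{i,y}(t_1,\dots,t_{r_i})$ be the statistic $\Psi_{R_{\ell_i},y,b_i}$ of \eqref{eq:Psi}, computed from $Z_m=\ind{t_m=\tau_G}$, and let $\varphi_{0,y}=0$. Write $g_{i,y}(x)$ for its expectation. By Lemma~\ref{lem:sigma}(b),
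\begin{equation}\label{eq:approx}
\int_0^1\big|g_{i,y}(x)-\ind{S(\tau_G|x)>y}\big|\,\mathrm dy\le A2^{-i},\qquad0\le i\le I .
\end{equation}
Define
\[
\hat m(y)=\sum_{i=1}^I\hat\Gamma(\varphi_{i,y}-\varphi_{i-1,y}),
\]
where the $i$th term uses $r=r_i$ and $K=K_i$. Proposition~\ref{prop:main} applies to that term with $B=50^{\ell_i}$, and its factors $\chi_x$ do not depend on $y$.

By \eqref{eq:approx}, $\int_0^1|g_{i,y}(x)-g_{i-1,y}(x)|\,\mathrm dy\le A2^{-i}$. Also $2^{-r_i}\le2^{-i}$. Therefore \eqref{eq:bias} and \eqref{eq:sum} give
\[
\int_0^1\big|\EE'\hat m(y)-\mu((y,1])\big|\,\mathrm dy\le A2^{-I}+A\sum_{i=1}^I2^{-i}\frac{4^id}{kn\eta}\le A(2^{-I}+2^I\Omega^2)\le A\Omega .
\]
By \eqref{eq:var} and \eqref{eq:budget}, for every $y$,
\[
\EE|\hat m(y)-\EE'\hat m(y)|\le Id^{1/8}\left(\frac1d+\frac7{n_1}\right)^{1/2}\le Ad^{-3/8}(\log d)^{3/2}\le A\Omega .
\]
Let $\hat\mu$ be a probability measure on $[0,1]$ whose survival function is closest to $\hat m$ in $L^1$. This at most doubles the error. If the supply of observations runs out, let $\hat\mu$ be arbitrary. This adds at most $2/n_1\le A\Omega$ to the risk.
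\end{proof}

\subsection{Lower bounds}

Let $Q^1$ be the law of $T$ that has mass $1/2$ at infinity and is otherwise uniform on $(0,t_0)$. In the setting of Theorem~\ref{thm:law}, take $t_0=\tau_G/2$. Let $Q^2$ be a law on $(0,\infty]$ with mass at least $1/2$ at infinity and no other atoms. For $\varpi\in(0,1)$ and $\xi\in[0,1]$ put
\[
Q^0=\varpi Q^1+(1-\varpi)Q^2,\qquad Q_\xi=(1-\xi)Q^0+\xi Q^1 .
\]
We use two choices.
\begin{itemize}
\item \emph{The testing family.} Here $Q^2$ has mass $1/2$ at infinity and is otherwise uniform on $(t_0,\tau)$, and $\varpi=1-\epsilon(1+\kappa)/\kappa$. Every $Q_\xi$ satisfies (A2) and has $D=-\epsilon\xi/2$. For $\xi=0$ we have $q_{1-\epsilon}=\tau_G$, so the follow-up is insufficient.
\item \emph{The estimation family.} Here $Q^2$ is the point mass at infinity and $\varpi=1/2$. Every $Q_\xi$ has $F_u(\tau_G)=1$, and its cure rate is $(3-\xi)/4$.
\end{itemize}

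\begin{lemma}\label{lem:two}
Suppose that a category has probability $\rho$, and that its censoring time equals $\tau_G$ with probability $2\eta$ and $0$ otherwise. With any event time law $Q_\xi$, it satisfies $h\ge\eta$. Changing that law from $Q^0$ to $Q_\xi$ changes the law of the sample by at most $\xi\sqrt{n\rho\eta/\varpi}$ in total variation.
\end{lemma}

\begin{proof}
The first claim holds because $Q_\xi$ has mass at least $1/2$ at infinity. Since $Q^1\le Q^0/\varpi$, the $\chi^2$-divergence of $Q_\xi$ from $Q^0$ is at most $\xi^2/\varpi$. The Kullback--Leibler divergence for one observation is therefore at most $2\rho\eta\xi^2/\varpi$. Pinsker's inequality completes the proof.
\end{proof}

Remark~\ref{rem:iut} follows from the testing family with $\rho=1/d$ and $\xi=2\gamma/\epsilon$.

\begin{lemma}\label{lem:priors}
Let $L>0$, and let $2\le j\le M$ be integers. There are probability measures $\pi_0,\pi_1$ on $[0,L]$ with the following properties.
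\begin{enumerate}[label=(\alph*)]
\item Their first $M$ moments agree, and their common mean is at most $3L/(2j^2)$.
\item $\pi_0(\{0\})\ge j/(3M)$, and $\pi_1$ is concentrated on $[L/(9M^2),L]$.
\item If $a\ge L/j^2$ and $\xi(v)=v/(a+v)$, then
\[
\int\operatorname{dist}\{\xi(v),\xi(\operatorname{supp}\pi_0)\}\,\pi_1(\mathrm dv)\ge\frac{cL}{ajM}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Jackson kernel
\[
J(\omega)=\frac3{j(2j^2+1)}\left\{\frac{\sin(j\omega/2)}{\sin(\omega/2)}\right\}^4
\]
is a trigonometric polynomial of degree $2j-2$ with average one. Let $N=3M$, $v(\omega)=L\sin^2(\omega/2)$, and $\omega_i=i\pi/N$ for $0\le i<2N$. Define $\pi_0$ by putting mass $J(\omega_i)/N$ at $v(\omega_i)$ for each even $i$. Define $\pi_1$ in the same way from the odd $i$.

Averaging over $N$ equally spaced points is exact for trigonometric polynomials of degree less than $N$. For $0\le m\le M$, the $m$th moment of either measure is therefore the average of $v^mJ$ over the circle. The function $\{\sin(j\omega/2)/\sin(\omega/2)\}^2$ has average $j$, so the mean is at most $3L/(2j^2+1)$. This proves (a). Part (b) follows from $J(0)\ge j$ and $\sin\{\pi/(2N)\}\ge1/N$.

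For (c), consider the odd nodes $\omega\le\pi/j$. Each has mass at least $cj/N$. There are at least $N/(4j)$ of them, so their sum is at least $cN/j^2$. The neighbours of $v(\omega)$ in the support of $\pi_0$ are $v(\omega\pm\pi/N)$, and
\[
|v(\omega\pm\pi/N)-v(\omega)|=L\sin\Big(\omega\pm\frac\pi{2N}\Big)\sin\Big(\frac\pi{2N}\Big)\ge\frac{cL\omega}N .
\]
All these values of $v$ are at most $\pi^2L/j^2\le10a$, and $\xi'\ge1/(121a)$ on $[0,10a]$. The integral in (c) is thus at least $c(j/N)\{L/(aN)\}(N/j^2)$, as required.
\end{proof}

Given $a>0$ and $v_1,\dots,v_d\ge0$, we define a population as follows. Put $\lambda_x=a/(2\eta)+v_x$, $\Lambda=\sum_x\lambda_x$ and $\rho_x=\lambda_x/\Lambda$. In category $x$, the event time has law $Q_{\xi(v_x)}$, where $\xi(v)=v/(a+v)$. The censoring time equals $\tau_G$ with probability $(a+v_x)/\lambda_x\in[2\eta,1]$, and $0$ otherwise. Assumptions (A1) and (A3) hold. Let $\bar\PP_i$ be the marginal law of a sample of size $n$ when $v_1,\dots,v_d$ are drawn independently from a prior $\pi_i$.

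\begin{lemma}\label{lem:tv}
Let $M=\lceil2\log d\rceil$, and let $\pi_0,\pi_1$ be probability measures on $[0,L]$ whose first $M$ moments agree. If
\begin{equation}\label{eq:cond}
15L\le\max\big(M,\sqrt{\varpi aM}\big)\qquad\text{and}\qquad n\le\frac{da}{4\eta},
\end{equation}
then the total variation distance between $\bar\PP_0$ and $\bar\PP_1$ is at most $1/d+8/(da)$.
\end{lemma}

\begin{proof}
Consider a sample whose size is Poisson with mean $\Lambda\ge\max(2n,da)$. It has fewer than $n$ members with probability at most $4/(da)$. Otherwise its first $n$ members form a sample of the original kind. It is therefore enough to bound by $1/d$ the distance between the two laws of the Poisson sample.

In the Poisson sample the categories are independent. Write $\bar Q$ for the law of $(Y,\Delta)$ when $T$ has law $Q$ and $C=\tau_G$. Category $x$ contributes a Poisson process with intensity measure
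\[
\Big(\frac a{2\eta}-a\Big)\times(\text{point mass at }(0,0))+a(1-\varpi)\bar Q^2+(a'+v_x)\bar Q^1,\qquad a'=\varpi a .
\]
This process can be generated from a Poisson($a'+v_x$) count without knowledge of $v_x$. It suffices to show that the two mixtures of Poisson($a'+v$) laws are at $L^1$-distance at most $e^{-M}\le d^{-2}$. Let $\Delta_m$ be the difference between the $m$th moments of $\pi_0$ and $\pi_1$. Then $\Delta_m=0$ for $m\le M$, and $|\Delta_m|\le L^m$ for all $m$.

Suppose first that $15L\le M$. Adding an independent Poisson($a'$) variable cannot increase the distance, so we may drop $a'$. Expanding $e^{-v}$ bounds the distance by
\[
\sum_{i,i'\ge0}\frac{|\Delta_{i+i'}|}{i!\,i'!}\le\sum_{m>M}\frac{(2L)^m}{m!}\le\sum_{m>M}\Big(\frac{2e}{15}\Big)^m\le e^{-M}.
\]

Suppose next that $15L\le\sqrt{a'M}$. Under Poisson($a'$), the product of the likelihood ratios of Poisson($a'+v$) and Poisson($a'+v'$) has expectation $e^{vv'/a'}$. By the Cauchy--Schwarz inequality, the squared distance is at most
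\[
\sum_{m>M}\frac{\Delta_m^2}{m!\,(a')^m}\le\sum_{m>M}\Big(\frac e{225}\Big)^m\le e^{-2M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(ii)]
We use the testing family. Let $M=\lceil2\log d\rceil$, and put
\[
a=\frac{\varpi\epsilon^2}{540^2}\max\left(\frac1{\gamma M},\frac1{\gamma^2M^3}\right),\qquad L=\frac{36\gamma aM^2}\epsilon .
\]
If the first term attains the maximum, then $15L\le M$. If the second does, then $15L=\sqrt{\varpi aM}$. For small $c$, the inequality $n\le cn_\ast$ implies $n\le da/(4\eta)$. Thus \eqref{eq:cond} holds.

Take the priors of Lemma~\ref{lem:priors} with $j=M$. All limits below are as $d\to\infty$, and they are uniform in $n$, $\eta$ and $\gamma$. Since $da\ge cd/M$, Lemma~\ref{lem:tv} shows that the distance between $\bar\PP_0$ and $\bar\PP_1$ tends to zero.

Under $\pi_1$, every $v_x$ is at least $4\gamma a/\epsilon$. As $4\gamma\le\epsilon$, this gives $\xi(v_x)\ge2\gamma/\epsilon$. Hence $D(x)\le-\gamma$ for all $x$, and $H_1$ holds.

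Under $\pi_0$, a category has $v_x=0$, and so belongs to $\mathcal I$, with probability at least $1/3$. The variable $v_x/a$ is bounded by $2M^2$ and has mean at most $54\gamma/\epsilon\le2.16$. By $2\eta\le1$ and Chebyshev's inequality,
\[
\PP(X\in\mathcal I)\ge\frac{d^{-1}\sum_x\ind{v_x=0}}{1+d^{-1}\sum_xv_x/a}\ge\frac{1/3}{3.16}-o_P(1).
\]
The constant on the right exceeds $1/10$, so $H_0$ holds with prior probability tending to one.

A test of level $\alpha$ therefore rejects with probability at most $\alpha+o(1)$ under $\bar\PP_0$, and hence also under $\bar\PP_1$. Since $\alpha<1-\beta$, the claim follows for all $d$ above some constant $d_1$.

For $2\le d\le d_1$ we have $n_\ast\le A/(\eta\gamma^2)$. The claim then follows from Lemma~\ref{lem:two}, with a single category and $\xi=2\gamma/\epsilon$, after decreasing $c$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:law}]
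We use the estimation family. Let $M=\lceil2\log d\rceil$, and put
\[
a=\max\Big(\frac{4n\eta}d,\frac1M\Big),\qquad L=\frac{\max(M,\sqrt{aM/2})}{15},\qquad j=\max\big(2,\lceil\sqrt{L/a}\,\rceil\big).
\]
Then \eqref{eq:cond} holds, $j\le M$, $L/j^2\le a$ and $1/M\le a\le4\sqrt d$. Moreover,
\[
\frac L{aj}\ge\frac12\min\Big(\frac La,\sqrt{\frac La}\Big)\ge c\sqrt{\frac Ma}.
\]
Take the priors of Lemma~\ref{lem:priors}. Let $f(s)$ be the distance from $s$ to the set of cure rates $\{(3-\xi(v))/4:v\in\operatorname{supp}\pi_0\}$. This function is $1$-Lipschitz, and $\int f\,\mathrm d\mu=0$ under $\pi_0$.

Under $\pi_1$, the variables $f_x=f[\{3-\xi(v_x)\}/4]$ lie in $[0,1]$. By Lemma~\ref{lem:priors}(c), their mean is at least $c/\sqrt{aM}$, which is of larger order than $d^{-1/2}$. The variables $v_x/a$ are bounded by $M^2$ and have mean at most $3/2$. By Chebyshev's inequality,
\[
\int f\,\mathrm d\mu\ge\frac{d^{-1}\sum_xf_x}{1+d^{-1}\sum_xv_x/a}\ge\frac{c}{\sqrt{aM}}\ge c'(1\wedge\Omega)
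\]
with prior probability tending to one as $d\to\infty$, uniformly in $n$ and $\eta$. Here $c'>0$ is absolute.

Given an estimator $\hat\mu$, decide for $\pi_1$ when $\int f\,\mathrm d\hat\mu\ge c'(1\wedge\Omega)/2$. By Lemma~\ref{lem:tv}, the two error probabilities of this rule sum to at least $1-o(1)$. Outside an event of probability $o(1)$, an error implies $W_1(\hat\mu,\mu)\ge c'(1\wedge\Omega)/2$, because $f$ is $1$-Lipschitz. This proves the bound for all $d$ above an absolute constant $d_1$.

For $d\le d_1$ we have $n\eta\le d_1^{3/2}$. Apply Lemma~\ref{lem:two} with a single category and $\xi=d_1^{-3/4}/4$. The two laws of the sample are at distance at most $1/2$, and the two cure rates differ by $\xi/4$. The minimax risk is therefore bounded below by an absolute constant.
\end{proof}

\end{document}
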